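\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tol}{\mathsf{tol}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Multiobjective optimization of elliptic PDEs\\ with the optimal number of PDE solves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When conflicting objectives depend on the solution of a partial differential equation (PDE), the main cost of finding all optimal compromises lies in the PDE solves. We determine how many are needed, up to a constant factor, for nonconvex problems with $k$ objectives and a coercive state equation that is affine in $n$ parameters. For condition number at most $\kappa$ and accuracy $\delta\le1/\kappa$, the answer is
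\[
\log^{\,n-d}(\kappa)\,\log^{\,d}(1/\delta),
\]
with $d=\min\{k-1,n\}$ for the Pareto front and $d=\min\{k-1,n-1\}$ for the Pareto critical set. The upper bound is attained by a reduced basis method that takes snapshots, in any order, at points whose Pareto criticality it cannot rule out. It needs no knowledge of $\kappa$, encloses the Pareto critical set and recovers its cohomology. The lower bound holds for all randomized algorithms that use the operator and the solver as black boxes. In contrast, a model with uniformly accurate gradients requires an order of $\log^n(1/\delta)$ calls. For two objectives, the optimal convergence is thus exponential for every number of parameters.
\end{abstract}

\section{Introduction}
A technical system is rarely judged by a single number. If several criteria compete, one has to solve a \emph{multiobjective optimization problem} (MOP), whose solutions form the \emph{Pareto set} and whose optimal values form the \emph{Pareto front}. The points satisfying the first-order optimality conditions form the larger \emph{Pareto critical set}. With $k$ objectives, and under a rank condition, it is the projection of a $(k-1)$-dimensional manifold \cite{H}, however large the number $n$ of parameters is.

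If every evaluation of the objectives requires the solution of a PDE, it is common to work with a reduced basis (RB) model. This has been done for weighted sums in \cite{IUV} and for the Pascoletti--Serafini scalarization in \cite{BMV}, the latter building on the trust-region methods of \cite{QGVW,KMOSV}; cf.~\cite{Survey} for a survey. Our starting point is the work of Banholzer, Gebken, Dellnitz, Peitz and Volkwein \cite{BGDPV}. Refining \cite{PD}, they turn bounds on the gradient errors into a superset of the Pareto critical set, which they compute by continuation. Their experiments show that the superset can have the wrong number of components if the errors are too large. They enforce the error bounds by a greedy algorithm over the whole parameter domain. For affine problems, the theory of Kolmogorov widths and greedy algorithms \cite{OR,BCDDPW,DPW} provides such a model, with accuracy $\delta$, from $O(\log^n(1/\delta))$ snapshots. To our knowledge, neither a smaller exponent nor a lower bound has been proved for the solution of a nonconvex PDE-constrained MOP.

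In this article we show that the exact order is $\log^{n-d}(\kappa)\log^d(1/\delta)$, where $d\le k-1$ and $\kappa$ quantifies the rank condition (Theorem~\ref{thm:main} in Section~\ref{sec:problem}). The constants are uniform over the problem class, so the entire geometry of the Pareto critical set, including the search for all of its components, is paid for by a power of $\log\kappa$. After a small random perturbation, the bound applies to every problem in the class. The optimal method (Section~\ref{sec:upper}) uses the superset of \cite{BGDPV} as its own training set. Enriching a basis only where an error bound leaves a decision open is an idea that Chen and Quarteroni \cite{CQ} used for failure probabilities. The main new step is a sharp bound on the number of independent snapshots near the Pareto critical set (Lemma~\ref{lem:key}). The matching lower bound (Section~\ref{sec:lower}) combines a long, oscillating Pareto set with a Gaussian conditioning argument from the theory of matrix-vector queries \cite{SER,BHSW}.

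\section{Multiobjective optimization of an elliptic PDE}\label{sec:problem}
In this section we introduce the problem class and its condition number, and then state the main result. We fix integers $n,k\ge2$ and a number $\beta\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $n$, $k$ and $\beta$. We write $|\cdot|$ for the Euclidean norm and $d_H$ for the Hausdorff distance.

\subsection{The problem class}
Let $U=[-1,1]^n$, and let $\mathcal O(r)\subset\mathbb C^n$ be its open $r$-neighborhood in the maximum norm. Given a real Hilbert space $V$, we consider
\begin{equation}\tag{MOP}\label{eq:MOP}
\min_{u\in U}\,(J_1(u),\dots,J_k(u)),\qquad
J_i(u)=\tfrac12\langle M_i\mathcal S(u),\mathcal S(u)\rangle+\langle g_i,\mathcal S(u)\rangle+h_i(u),
\end{equation}
where the state $\mathcal S(u)\in V$ solves
\[
A(u)\mathcal S(u)=f,\qquad A(u)=A_0+u_1A_1+\dots+u_nA_n .
\]

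\begin{definition}
The problem \eqref{eq:MOP} belongs to the class $\mathcal C(\beta)$ if
\begin{itemize}
\item[(a)] the operators $A_j$, the self-adjoint operators $M_i$ and the vectors $f,g_i$ have norm at most $\beta$,
\item[(b)] $\langle A(u)y,y\rangle\ge\|y\|^2/\beta$ for all $u\in U$ and $y\in V$,
\item[(c)] each $h_i$ is real on $U$, holomorphic on $\mathcal O(1/\beta)$ and bounded there by $\beta$.
\end{itemize}
\end{definition}

After scaling the parameter box and identifying $V'$ with $V$, this covers the weak form of the advection-diffusion-reaction problems with tracking objectives in \cite{BGDPV}. It also covers their conforming finite element discretizations, with $\beta$ independent of the mesh.

With the adjoint states $\mathcal A_i(u)=-A(u)^{-*}(M_i\mathcal S(u)+g_i)$ we have
\begin{equation}\label{eq:grad}
\partial_jJ_i(u)=\langle A_j\mathcal S(u),\mathcal A_i(u)\rangle+\partial_jh_i(u).
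\end{equation}
We abbreviate $X_0=\mathcal S$, $X_i=\mathcal A_i$ and $G=DJ^\top$. Let $r_0=1/(4n\beta^2)$. By a Neumann series, $X_0,\dots,X_k$ and $G$ extend holomorphically to $\mathcal O(2r_0)$, where they are bounded by a constant $R=R(n,k,\beta)\ge1$. The inner product is extended bilinearly.

Let $T(u)$ and $N(u)$ be the tangent and the normal cone of $U$ at $u$, and let
\[
K(u)=\conv\{\nabla J_1(u),\dots,\nabla J_k(u)\}+N(u).
\]
The \emph{Pareto critical set} is $P_c=\{u\in U:0\in K(u)\}$. We measure criticality by
\[
\rho(u)=\max_{p\in T(u),\,|p|=1}\ \min_i\,(-\nabla J_i(u)\cdot p),\qquad P_t=\{u\in U:\rho(u)\le t\}.
\]
The number $-\rho(u)$ is the minimum of the support function of $K(u)$ on the unit sphere. Hence
\begin{equation}\label{eq:rho}
\max\{\rho(u),0\}=\dist(0,K(u)),\qquad |\rho(u)|=\dist(0,\partial K(u)),
\end{equation}
and $P_0=P_c$. If $\rho(u)>0$, some feasible direction decreases all objectives. Thus $P_c$ contains all weakly Pareto optimal points.

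\subsection{The condition number}
The set $\Gamma=\{(u,\nu):u\in U,\ \nu\in N(u)\}$ is a product of $n$ broken lines. Each of these has five closed pieces: two half-lines, a segment and two corners. Let $\Delta_k\subset\R^k$ be the simplex of convex weights and $\Delta_I$ its face supported in $I\subseteq\{1,\dots,k\}$. A \emph{cell} of $\Gamma\times\Delta_k$ is a product of $n$ pieces and a face $\Delta_I$. For $\zeta=(u,\nu,\alpha)$ we define
\[
F:\Gamma\times\Delta_k\to\R^n,\qquad F(\zeta)=G(u)\alpha+\nu .
\]
This map is proper. By \eqref{eq:rho}, $P_t$ is the projection of $\{|F|\le t\}$ onto $U$ for $t\ge0$.

\begin{definition}\label{def:reg}
Let $\kappa\ge2$. The problem is \emph{$\kappa$-regular} if, for every cell $Z$ and every $\zeta\in Z$ with $|F(\zeta)|\le1/\kappa$, the restriction of $DF(\zeta)$ to the linear space parallel to $Z$ has a right inverse of norm at most $\kappa$.
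\end{definition}

By compactness, such a $\kappa$ exists if and only if $0$ is a regular value of $F$ on every cell. This is Hillermeier's rank condition \cite{H}, imposed on the boundary as well. The way it is quantified follows the condition number for real zero counting in \cite{CKMW}. It requires neither convexity nor invertibility of the weighted Hessian, except at critical points of a single objective.

\begin{lemma}\label{lem:geom}
Let the problem be $\kappa$-regular and $0\le t<1/\kappa$. Then $d_H(P_t,P_c)\le\kappa t$, and the inclusion $P_c\subseteq P_t$ induces an isomorphism in \v Cech cohomology $\check H^*$.
\end{lemma}
\begin{proof}
Let $|F(\zeta_0)|\le t$ and $0<\lambda<1/\kappa$, and let $\zeta$ minimize $|F(\zeta)|+\lambda|\zeta-\zeta_0|$ on $\Gamma\times\Delta_k$. Then $|F(\zeta)|\le t$, and $\zeta$ lies in the relative interior of some cell. Let $D$ be the corresponding right inverse. Moving in the direction $-DF(\zeta)$, that is, $-D$ applied to the vector $F(\zeta)$, changes the minimized function at a rate of at most $(\lambda\kappa-1)|F(\zeta)|$. Therefore $F(\zeta)=0$ and $|\zeta-\zeta_0|\le t/\lambda$. The first claim follows as $\lambda\to1/\kappa$.

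The relative interiors of the cells form a Whitney stratification. Over the open ball of radius $1/\kappa$, the map $F$ is proper and a submersion on each stratum. By Thom's first isotopy lemma \cite[Part I, Section 1.5]{GM}, such a map is a trivial fibration. Thus the inclusion $\{F=0\}\subseteq\{|F|\le t\}$ is a homotopy equivalence. The projections of these compact sets onto $P_c$ and $P_t$ have convex fibers. By the Vietoris--Begle theorem \cite[Section 6.9]{Sp}, they induce isomorphisms in $\check H^*$.
\end{proof}

Large condition numbers are rare. For $v\in\R^n$ let $J^v$ be the problem with objectives $J_i(u)-v\cdot u$.

\begin{lemma}\label{lem:sard}
Let $J\in\mathcal C(\beta)$ and $0<\sigma\le1/2$, and let $v$ be uniformly distributed in $[-\sigma,\sigma]^n$. Then the probability that $J^v$ is not $\kappa$-regular is at most $C\sigma^{-n}\kappa^{-1/2}$.
\end{lemma}
\begin{proof}
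We use the following case of Yomdin's quantitative Sard theorem \cite{Y}, \cite[Chapter~9]{YC}. Consider a $C^s$ map from a ball in $\R^q$ to $\R^n$, and let $0<\eta<1$. The values at points where the $n$-th singular value of the derivative is at most $\eta$ can be covered by $C'\eta^{1-n-q/s}$ balls of radius $\eta$. Here $C'$ depends only on $q,n,s$, the radius and a bound for the $C^s$ norm. (For $q<n$ this singular value is zero and the bound is trivial.)

The perturbation replaces $F$ by $F-v$. If $J^v$ is not $\kappa$-regular, then $v$ is within $\eta=1/\kappa$ of such a value of $F$ on some cell, taken at a point with $|\zeta|\le C$. Extend $G|_U$ smoothly to $\R^n$ with a fixed cutoff function, and apply the theorem in the affine hull of each cell with $s=2(n+k)$. The exceptional $v$ then fill a volume of at most $C\eta^{1/2}$.
\end{proof}

\subsection{The number of PDE solves}
The Pareto front is the set of minimal elements of the \emph{upper image} $\mathcal U=J(U)+\R^k_{\ge0}$. We study two tasks, each with its own exponent $d$:
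\begin{itemize}
\item[(F)] Find a closed set $Y\subset\R^k$ with $d_H(Y,\mathcal U)\le\delta$. Here $d=\min\{k-1,n\}$.
\item[(C)] Find a compact set $Q\subseteq U$ with $d_H(Q,P_c)\le\delta$. Here $d=\min\{k-1,n-1\}$.
\end{itemize}
An algorithm knows $\beta,V,f,M_i,g_i$ and $h_i$. It accesses the operator through \emph{queries}: for $u\in U$, $w\in V$ and $j$ of its choice, it receives one of the vectors
\[
A(u)^{-1}w,\qquad A(u)^{-*}w,\qquad A_jw,\qquad A_j^*w .
\]
The queries and the output may depend measurably on all earlier answers and on a random seed. We count only the queries.

\begin{theorem}\label{thm:main}
Let $\kappa\ge2$ and $0<\delta\le1/\kappa$, and consider one of the tasks \emph{(F)} and \emph{(C)}.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} below, with $\tol=\delta^2/(5k)$, solves the task for every $\kappa$-regular problem in $\mathcal C(\beta)$ with at most $C\log^{n-d}(\kappa)\log^d(1/\delta)$ queries.
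\end{itemize}
Suppose in addition that $\beta\ge\beta_0(n)$ and $\kappa\ge\kappa_0(n,k)$.
\begin{itemize}
\item[(b)] If a randomized algorithm solves the task with probability at least $1/2$ for each $\kappa$-regular problem in $\mathcal C(\beta)$, then for one of them its expected number of queries is at least $c\log^{n-d}(\kappa)\log^d(1/\delta)$.
\item[(c)] In the same sense, approximating the gradients $\nabla J_i$ with error $\delta$ uniformly on $U$ requires at least $c\log^n(1/\delta)$ queries.
\end{itemize}
\end{theorem}

By (c), no method that first builds a uniformly accurate model is optimal when $d<n$. The regularity assumption can be removed in the sense of smoothed analysis \cite{ST}:

\begin{corollary}\label{cor:smooth}
Let $0<\delta\le\sigma\le1/2$ and let $v$ be uniformly distributed in $[-\sigma,\sigma]^n$. For every $J\in\mathcal C(\beta)$, Algorithm~\ref{alg} with $\tol=c\delta^{2n+3}$ solves the task for $J^v$ with probability at least $1-\delta$. Its expected number of queries is at most $C\log^{n-d}(1/\sigma)\log^d(1/\delta)$. For $\beta\ge\beta_0(n)$ and $\sigma\le\sigma_0(n,k)$, no algorithm achieves this with a bound of smaller order.
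\end{corollary}

\section{A reduced basis method with adaptive enrichment}\label{sec:upper}
In this section we prove the upper bounds. We first recall the standard error estimates, then define the method and finally count its steps.

\subsection{Error estimation}
Let $V^r\subseteq V$ be finite-dimensional. The reduced states $\mathcal S^r(u),\mathcal A_i^r(u)\in V^r$ are defined by requiring the residuals
\[
e_0(u)=A(u)\mathcal S^r(u)-f,\qquad e_i(u)=A(u)^*\mathcal A_i^r(u)+M_i\mathcal S^r(u)+g_i
\]
to be orthogonal to $V^r$. Replacing $\mathcal S$ by $\mathcal S^r$ in \eqref{eq:MOP} defines $J^r$. Its gradients are given by \eqref{eq:grad} with the reduced states.

\begin{lemma}\label{lem:est}
There is an explicit constant $C_0$ such that $\epsilon_i(u)=C_0(\|e_0(u)\|+\|e_i(u)\|)$ satisfies
\[
|J_i(u)-J_i^r(u)|+|\nabla J_i(u)-\nabla J_i^r(u)|\le\epsilon_i(u)\le C\max_{0\le j\le k}\dist(X_j(u),V^r)
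\]
for all $u\in U$ and all $V^r$.
\end{lemma}
\begin{proof}
By coercivity, all full and reduced states are bounded by $C$, and
\[
\|\mathcal S-\mathcal S^r\|\le\beta\|e_0\|,\qquad \|\mathcal A_i-\mathcal A_i^r\|\le\beta\|e_i\|+\beta^3\|e_0\|.
\]
With \eqref{eq:grad}, this gives the first inequality. Conversely, the residuals are bounded by $C$ times these errors. The lemmas of C\'ea and Strang yield $\|\mathcal S-\mathcal S^r\|\le C\dist(\mathcal S,V^r)$ and $\|\mathcal A_i-\mathcal A_i^r\|\le C\dist(\mathcal A_i,V^r)+C\|\mathcal S-\mathcal S^r\|$.
\end{proof}

An estimator of this type overestimated the gradient error by several orders of magnitude in \cite{BGDPV}. We will use only Lemma~\ref{lem:est}, so no efficiency with respect to the gradient error is needed to reach the optimal order.

\subsection{Two enrichment strategies}
Let $\epsilon(u)=\max_i\epsilon_i(u)$ and
\[
\rho^\pm(u)=\max_{p\in T(u),\,|p|=1}\ \min_i\,\big(-\nabla J_i^r(u)\cdot p\pm\epsilon_i(u)\big),\qquad Q_t=\{u\in U:\rho^-(u)\le t\}.
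\]
Lemma~\ref{lem:est} implies
\begin{equation}\label{eq:sandwich}
\rho-2\epsilon\le\rho^-\le\rho\le\rho^+\le\rho+2\epsilon .
\end{equation}
Since $T(u)\subseteq T(u')$ for $u'$ near $u$, the function $\rho^-$ is lower semicontinuous and $Q_t$ is compact. By the minimax theorem, an interior point lies in $Q_0$ if and only if $|DJ^r(u)^\top\alpha|\le\sum_i\alpha_i\epsilon_i(u)$ for some $\alpha\in\Delta_k$. So $Q_0$ is the superset $P_2^r$ of \cite{BGDPV}, formed with pointwise error bounds.

Strategy~1 makes the model accurate on a slight enlargement of this superset and is used for (F). Strategy~2 omits the points that are already certified to be critical and is used for (C). They correspond to the computation of the whole superset and of its boundary in \cite{BGDPV}.

\begin{algorithm}[ht]
\caption{Adaptive enrichment}\label{alg}
\begin{algorithmic}[1]
\Statex Given: Tolerance $\tol\in(0,1/2]$.
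\State Set $V^r=\{0\}$.
\While{there is $u\in U$ with $\epsilon(u)>\tol$, $\rho^-(u)\le2\,\tol$ and, in Strategy 2, $\rho^+(u)>0$}
\State Choose any such $u$ and replace $V^r$ by $V^r+\spn\{X_0(u),\dots,X_k(u)\}$.
\EndWhile
\State Return $Y=J^r(Q_0)+\R^k_{\ge0}$ for (F), or $Q=Q_0$ for (C).
\end{algorithmic}
\end{algorithm}

One enrichment takes $k+1$ solves and $2(n+1)(k+1)$ products with the $A_j$ and $A_j^*$. Afterwards, $J^r$, $\epsilon_i$ and $\rho^\pm$ are available on all of $U$ without further queries.

\begin{theorem}\label{thm:acc}
When Algorithm~\ref{alg} stops, the following holds.
\begin{itemize}
\item[(a)] $P_t\subseteq Q_t\subseteq P_{t+2\tol}$ for $0\le t\le2\,\tol$.
\item[(b)] For Strategy 1, $d_H(Y,\mathcal U)\le\sqrt k\,\tol$.
\item[(c)] If the problem is $\kappa$-regular and $4\,\tol<1/\kappa$, then $d_H(Q_0,P_c)\le2\kappa\,\tol$, and $\check H^*(P_c)$ is isomorphic to the image of the restriction $\check H^*(Q_{2\tol})\to\check H^*(Q_0)$.
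\end{itemize}
\end{theorem}
\begin{proof}
(a) The first inclusion follows from \eqref{eq:sandwich}. A point $u\in Q_t$ satisfies $\epsilon(u)\le\tol$ or $\rho^+(u)\le0$. In both cases, \eqref{eq:sandwich} gives $\rho(u)\le t+2\,\tol$.

(b) By compactness, each point of $U$ is weakly dominated by a Pareto optimal point, which lies in $Q_0$. Hence $\mathcal U=J(Q_0)+\R^k_{\ge0}$. On $Q_0$ we have $|J_i-J_i^r|\le\tol$.

(c) The distance bound follows from (a) and Lemma~\ref{lem:geom}. For the rest we use the usual argument of homology inference \cite{CEH} on the chain $P_0\subseteq Q_0\subseteq P_{2\tol}\subseteq Q_{2\tol}\subseteq P_{4\tol}$. The restrictions between the three sets $P_t$ are isomorphisms. Therefore $\check H^*(Q_{2\tol})\to\check H^*(P_{2\tol})$ is surjective and $\check H^*(P_{2\tol})\to\check H^*(Q_0)$ is injective.
\end{proof}

In particular, the reduced model determines the number of connected components of $P_c$.

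\subsection{The number of enrichments}
\begin{theorem}\label{thm:count}
For a $\kappa$-regular problem in $\mathcal C(\beta)$, and for any choice of the points in step 3, Algorithm~\ref{alg} stops after at most
\[
C\log^n(\kappa)+C\log^{n-d}(\kappa)\log^d(1/\tol)
\]
enrichments. Here $d=\min\{k-1,n\}$ for Strategy 1 and $d=\min\{k-1,n-1\}$ for Strategy 2.
\end{theorem}

We prepare the proof with four lemmas. The first one locates the selected points. It is related to the hierarchical structure of Pareto critical sets described in \cite{GPD}.

\begin{lemma}\label{lem:where}
If $u$ is selected, there is $\zeta=(u,\nu,\alpha)\in\Gamma\times\Delta_k$ such that $|F(\zeta)|\le4\epsilon(u)$ and $\alpha$ has at most $d+1$ nonzero entries.
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich}, $\rho(u)\le2\,\tol+2\epsilon(u)\le4\epsilon(u)$. So $K(u)$ contains a point $G(u)\alpha+\nu$ of norm at most $4\epsilon(u)$. By Carath\'eodory's theorem, $n+1$ gradients suffice to represent $G(u)\alpha$. This settles Strategy~1. In Strategy~2 we also have $\rho(u)>-2\epsilon(u)$, so by \eqref{eq:rho} the point can be taken in $\partial K(u)$. If $p$ is an outer normal of $K(u)$ there, all gradients with $\alpha_i>0$ maximize $\nabla J_i(u)\cdot p$. They lie in a hyperplane, and $n$ of them suffice.
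\end{proof}

We call $x_1,\dots,x_b\in V$ \emph{$\tau$-independent} if each has distance at least $\tau$ from the span of the others. In this case there are dual vectors $\psi_s$ with
\begin{equation}\label{eq:dual}
\|\psi_s\|\le1/\tau,\qquad\langle\psi_s,x_{s'}\rangle=\delta_{ss'} .
\end{equation}
The next lemma is a variant of the volume argument in \cite{DPW}.

\begin{lemma}\label{lem:extract}
Let $0<\theta<R$ and $0<\tau\le\theta^2/R$. Suppose that $x_1,\dots,x_N$ have norm at most $R$ and that each has distance at least $\theta$ from the span of its predecessors. Then they contain a $\tau$-independent family of size at least $N/2$.
\end{lemma}
\begin{proof}
Let $\mathcal V_j$ be the largest volume of a parallelotope spanned by $j$ of the vectors, with $\mathcal V_0=1$. Let $b$ be the largest $j\le N$ with $\mathcal V_j\ge\tau\mathcal V_{j-1}$. In a family attaining $\mathcal V_b$, each vector has distance at least $\mathcal V_b/\mathcal V_{b-1}\ge\tau$ from the span of the others. Moreover, $\theta^N\le\mathcal V_N\le R^b\tau^{N-b}$. Hence $(\theta/R)^N\le(\theta/R)^{2(N-b)}$, which means $b\ge N/2$.
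\end{proof}

In each face $\Phi$ of $U$, including $U$ itself, we fix at most $C$ \emph{centers} such that every point of $\Phi$ is within $r_0/2$ of a center. Let $\varphi$ be holomorphic on $\mathcal O(2r_0)$, and let $\varphi_D$ be its Taylor polynomial of total degree $D$ at a center, in the free coordinates of $\Phi$. Cauchy's estimate on complex lines gives
\begin{equation}\label{eq:taylor}
|\varphi-\varphi_D|\le2^{-D}\sup|\varphi|
\end{equation}
at all points of the complex affine hull of $\Phi$ within $r_0$ of that center. This yields the familiar bound for the whole parameter domain. From now on, $X$ is any one of the maps $X_0,\dots,X_k$.

\begin{lemma}\label{lem:global}
Let $\tau\le c$ and $u_1,\dots,u_b\in U$. If the $X(u_s)$ are $\tau$-independent, then $b\le C\log^n(1/\tau)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:taylor} to $\langle\psi_s,X(\cdot)\rangle$ with $D=\lceil\log_2(R/\tau^2)\rceil$, using the nearest center for each $u_{s'}$. By \eqref{eq:dual}, the $b\times b$ identity matrix is entrywise within $\tau$ of a matrix of rank at most $M=\lceil C\log^n(1/\tau)\rceil$. For small $\tau$ we have $(M+1)\tau<1$. If $b>M$, a principal submatrix of order $M+1$ would be invertible, a contradiction.
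\end{proof}

Near the Pareto critical set there are far fewer independent snapshots. The following bound has the form of the Hilbert function bound \cite{Ch} for polynomials of degree $\log(1/t)$ on a variety of dimension $d$ and degree $\log^{n-d}\kappa$. Our set is not algebraic and we only control its real points, so we argue directly. We multiply each dual function by many powers of $F$ and show that all products remain independent. This is done with an interpolation determinant, in the spirit of \cite{BP}.

\begin{lemma}\label{lem:key}
Let $c_0>0$ be a sufficiently small constant. Let the problem be $\kappa$-regular, $\omega=c_0\kappa^{-2}$ and $0<t\le\omega^2$. Let $Z$ be a cell with $|I|\le d+1$, and let $\zeta_s=(u_s,\nu_s,\alpha_s)\in Z$, $s=1,\dots,b$, satisfy $|F(\zeta_s)|\le t$. If the vectors $X(u_s)$ are $t^5$-independent, then
\[
b\le C\log^{n-d}(\kappa)\log^d(1/t).
\]
\end{lemma}
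\begin{proof}
On $Z$, the variable $u$ ranges over a face $\Phi$ of some dimension $q$, and $(\nu,\alpha)$ has at most $n-q+d$ free coordinates. Set
\[
L=\log(1/t),\qquad m=\lfloor L/\log(1/\omega)\rfloor .
\]
Then $2\le m\le L$, $\omega^{-m}\le1/t$ and $L/m\le2\log(1/\omega)$. The constants in Steps 1--3 do not depend on $c_0$.

\emph{Step 1: Local sections of $F$.} Let $v_s=F(\zeta_s)$, and let $D_s$ be the right inverse at $\zeta_s$ from Definition~\ref{def:reg}. For $w\in\mathbb C^n$ with $|w|\le c\kappa^{-2}$, the derivative of $w\mapsto F(\zeta_s+D_sw)$ differs from the identity by at most $C\kappa^2|w|\le1/2$. By the contraction principle, this map has a holomorphic inverse on the ball of radius $c\kappa^{-2}/2$ around $v_s$. For small $c_0$, that ball contains the polydisc $\mathbb D=\{v\in\mathbb C^n:|v_j|\le\omega\}$. We obtain holomorphic maps $\xi_s$ from $\mathbb D$ to the complex affine hull of $Z$ with
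\begin{equation}\label{eq:section}
F(\xi_s(v))=v,\qquad\xi_s(v_s)=\zeta_s,\qquad|\xi_s(v)-\zeta_s|\le r_0/2 .
\end{equation}
As $|\nu_s|\le1+R$, these maps are bounded by $C$.

\emph{Step 2: A block triangular matrix.} Take $\psi_s$ as in \eqref{eq:dual} with $\tau=t^5$. For $a\in\{0,\dots,m-1\}^n$ define, in multi-index notation,
\[
\varphi_{s,a}(\zeta)=\langle\psi_s,X(u)\rangle\,F(\zeta)^{12a}.
\]
For a holomorphic function $\varphi$, expand $\varphi(\xi_{s'}(v))=\sum_\mu c_\mu v^\mu$ and define the linear functionals
\[
\lambda_{s',a'}(\varphi)=\sum_{\mu\in\{0,\dots,11\}^n}c_{12a'+\mu}\,v_{s'}^\mu .
\]
Let $\mathcal M$ be the square matrix of order $bm^n$ with entries $\lambda_{s',a'}(\varphi_{s,a})$. By \eqref{eq:section},
\[
\varphi_{s,a}(\xi_{s'}(v))=v^{12a}H_{ss'}(v),\qquad|H_{ss'}|\le Rt^{-5}\ \text{on }\mathbb D,\qquad H_{ss'}(v_{s'})=\delta_{ss'} .
\]
So an entry vanishes unless $a'\ge a$ componentwise, and $\mathcal M$ is block triangular in the lexicographic order of $a$. For $a'=a$, the entry is the part of the power series of $H_{ss'}$ with exponents in $\{0,\dots,11\}^n$, evaluated at $v_{s'}$. Since $|v_{s'}|/\omega\le t^{1/2}$, Cauchy's estimate bounds the omitted part by $Ct^{-5}t^{6}$. Each diagonal block is therefore entrywise within $Ct$ of the identity, and
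\begin{equation}\label{eq:detlow}
|\det\mathcal M|\ge2^{-bm^n}\qquad\text{if }Cbt\le1/2 .
\end{equation}

\emph{Step 3: Approximation of low rank.} Cauchy's estimate also gives
\[
|\lambda_{s',a'}(\varphi)|\le2^n\omega^{-12nm}\sup_{\mathbb D}|\varphi\circ\xi_{s'}|\le2^nt^{-12n}\sup_{\mathbb D}|\varphi\circ\xi_{s'}| .
\]
For $u\in\mathcal O(2r_0)$ and $|(\nu,\alpha)|\le C$ we have $|\varphi_{s,a}|\le Rt^{-5}C^{12nm}\le t^{-C}$, because $m\le L$. Hence all entries of $\mathcal M$ are bounded by $t^{-C_1}$ for a constant $C_1$.

In the column $(s',a')$, replace each $\varphi_{s,a}$ by its Taylor polynomial in $u$ of degree $\lceil C_2L\rceil$, taken at the center of $\Phi$ nearest to $u_{s'}$. For a large constant $C_2$, \eqref{eq:taylor} and \eqref{eq:section} show that the entries change by at most $t^{C_1+3}$. As $F$ is linear in $(\nu,\alpha)$, the new functions are polynomials of degree at most $12nm$ in these variables. For each center, they lie in a space of dimension at most $CL^qm^{n-q+d}$. Thus the new matrix has rank at most
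\[
M=\lceil C_3L^qm^{n-q+d}\rceil ,
\]
where $C_3$ does not depend on $b$.

\emph{Step 4: Conclusion.} Assume that $b\ge2M/m^n$. After discarding points, $b=\lceil2M/m^n\rceil$. The order $N=bm^n$ of $\mathcal M$ then satisfies $2M\le N\le CL^{n+d}\le t^{-1/2}$ for small $c_0$, and \eqref{eq:detlow} applies. By Step~3, all singular values of $\mathcal M$ are at most $Nt^{-C_1}$, and at least half of them are at most $Nt^{C_1+3}$. It follows that
\[
|\det\mathcal M|\le(N^2t^3)^{N/2}\le t^N<2^{-N},
\]
a contradiction. Hence $b<2M/m^n\le CL^d(L/m)^{q-d}$. The claim follows from $q\le n$, $d\le n$ and $1\le L/m\le C\log\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $t_l=\omega^{2^l}$ for $l\ge0$. An enrichment at $u$ has \emph{level} $l\ge1$ if $t_{l+1}<4\epsilon(u)\le t_l$, and level $0$ if $4\epsilon(u)>t_1$. Here $\epsilon$ and $V^r$ are taken just before the enrichment. At level $l$, Lemma~\ref{lem:est} provides an index $i$ with
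\[
\dist(X_i(u),V^r)\ge\theta_l:=c\,t_l^2 .
\]
For $l\ge1$, Lemma~\ref{lem:where} provides a point $\zeta$ over $u$ with $|F(\zeta)|\le t_l$, in a cell with $|I|\le d+1$. We sort the enrichments of each level into at most $C$ groups, according to the index $i$ and, for $l\ge1$, the cell.

Since $V^r$ contains all earlier snapshots, Lemma~\ref{lem:extract} applies to the vectors $X_i(u)$ of one group. For small $c_0$ we have $t_l^5\le\theta_l^2/R$, so at least half of them form a $t_l^5$-independent family. By Lemma~\ref{lem:global}, level $0$ contains at most $C\log^n\kappa$ enrichments. By Lemma~\ref{lem:key}, level $l\ge1$ contains at most $C\log^{n-d}(\kappa)\log^d(1/t_l)$, and it is empty unless $t_l>\tol$. Since $d\ge1$ and $\log(1/t_l)$ doubles from one level to the next, summation gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and of the upper bound in Corollary~\ref{cor:smooth}]
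For $\tol=\delta^2/(5k)$ and $\delta\le1/\kappa$, Theorem~\ref{thm:acc} gives accuracy $\delta$. Theorem~\ref{thm:count} gives the cost, since $\log\kappa\le\log(1/\delta)$.

For the corollary, note that $J^v\in\mathcal C(\beta+n)$. Let $\kappa(v)\ge2$ be the smallest power of two for which $J^v$ is regular. Lemma~\ref{lem:sard} implies $\mathbb E\log^j\kappa(v)\le C\log^j(1/\sigma)$ for $0\le j\le n$. It also implies $\kappa(v)\le C\delta^{-2n-2}$ with probability at least $1-\delta$. Now apply the same two theorems.
\end{proof}

\begin{remark}
Theorem~\ref{thm:count} involves no maximization of the estimator. It therefore also bounds the number of enrichments if the test in step 2 is applied only at the points that a continuation or subdivision method visits. The inclusion $P_c\subseteq Q_0$ holds at all times. The accuracy statements of Theorem~\ref{thm:acc} need the stopping criterion on all of $U$. \hfill$\blacksquare$
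\end{remark}

\section{Lower bounds for arbitrary algorithms}\label{sec:lower}
In this section we construct random problems on which every algorithm is slow. The state equation hides one number at each point of a grid, and the objectives force the Pareto set to pass close to all grid points.

Let $0<\delta\le\sigma\le\sigma_0$ and
\[
\ell=\lfloor c_1\log(1/\delta)\rfloor,\qquad m=\lfloor c_1\log(1/\sigma)\rfloor\le\ell .
\]
The constant $c_1=c_1(n)\le1/40$ is fixed in Appendix~\ref{app}. Afterwards $\sigma_0$ is chosen so small that the inequalities below hold. In particular, $m$ is large.

\subsection{The state equation}
Let $W$ be the Euclidean space with orthonormal basis $\mathbf e_\mu$, where $\mu\in\mathbb N_0^n$ and $|\mu|:=\sum_j\mu_j\le(n+1)\ell$. Let $\Sigma_j$ be the operator that raises $\mu_j$ by one and vanishes on the basis vectors of maximal degree. We set
\begin{equation}\label{eq:y}
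B(u)=\mathrm{Id}-\frac1{4n}\sum_{j=1}^nu_j\Sigma_j,\qquad
y(u)=B(u)^{-1}\mathbf e_0=\sum_\mu\frac{|\mu|!}{\mu!}\Big(\frac u{4n}\Big)^\mu\mathbf e_\mu .
\end{equation}
Let $\Xi$ be a matrix on $W$ with independent standard normal entries. On $V=W\times W$ we take
\[
A(u)=\begin{pmatrix}B(u)&0\\-\sqrt\delta\,\Xi&B(u)^\top\end{pmatrix},\qquad f=(\mathbf e_0,0),\qquad g_i=(0,\mathbf e_0),\qquad M_i=0 .
\]
This operator is invertible for every $\Xi$, and
\[
J_i=h_i+\Psi,\qquad\Psi(u)=\sqrt\delta\,\langle\Xi y(u),y(u)\rangle .
\]
By Markov's inequality for the squared Frobenius norm, the event $\mathcal E=\{\|\Xi\|\le10\dim W\}$ has probability at least $0.99$. We have $\dim W\le C\ell^n$ and $\|\mathrm{Id}-B(u)\|\le1/4$. So on $\mathcal E$, the operator $A(u)$ is coercive with constant $1/2$, all $A_j$ have norm at most $2$, and
\begin{equation}\label{eq:Psi}
|\nabla\Psi|,\ \|\nabla^2\Psi\|\le\delta^{9/20}\quad\text{on }U .
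\end{equation}

A \emph{progression} is a set of $s\le\ell$ equidistant points in $[0,1/4]$ with spacing $1/(4s)$. A \emph{grid} $\mathcal G\subset[0,1/4]^n$ is obtained by letting $u_n$ run through a progression and, for $j=n-1,\dots,1$, letting $u_j$ run through a progression that may depend on $u_{j+1},\dots,u_n$.

\begin{lemma}\label{lem:hide}
Fix the $h_i$, a grid $\mathcal G$ and an algorithm that always makes fewer than $|\mathcal G|$ queries. Then there are a $\sigma$-algebra $\mathcal F$, for which the output is measurable, and an $\mathcal F$-measurable point $u^*\in\mathcal G$ with the following property. Conditionally on $\mathcal F$, both $\Psi(u^*)$ and $\partial_n\Psi(u^*)$ are normally distributed with standard deviation at least $\delta^{3/5}$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\subsection{The objectives}
Write $u=(x,z)\in\R^d\times\R^{n-d}$ and fix $v\in[-\sigma,\sigma]^n$. Since $k\ge d+1$, there are $b_1,\dots,b_k\in\R^d$ of norm at most $n$ whose convex hull contains the unit ball. We define
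\[
\chi(s)=\tfrac12\sin(8\pi ms),\qquad w_j=u_j-\chi(u_{j-1})\quad(d<j\le n),\qquad\gamma=e^{-m},
\]
\[
\phi(u)=\frac\gamma2\sum_{j=d+1}^nw_j^2-v\cdot u,\qquad h_i(u)=b_i\cdot x+\phi(u).
\]
If $d=n$, the variables $z$ and $w$ are absent. For $\beta\ge16\pi$ we have $\gamma|w_j|^2\le7$ on $\mathcal O(1/\beta)$. Hence, on $\mathcal E$, the problem lies in $\mathcal C(\beta_0)$ for some $\beta_0=\beta_0(n)$. For small $\sigma_0$, the first and second derivatives of $\phi$ have norm at most $1/4$ on $U$.

\begin{lemma}\label{lem:grid}
There is a grid $\mathcal G$ with $\ell^dm^{n-d}$ points such that every $(x^*,z^*)\in\mathcal G$ satisfies
\[
\phi(x^*,z)-\phi(x^*,z^*)\ge\delta^{1/20}|z-z^*|^2\qquad\text{for all }z\in\R^{n-d}.
\]
\end{lemma}
\begin{proof}
For fixed $x$, the map $z\mapsto w$ is a diffeomorphism of $\R^{n-d}$. Its inverse is given recursively by $u_j=w_j+\chi(u_{j-1})$ and has first and second derivatives bounded by $Cm^{2n}$. Since $\gamma\ge\sigma^{1/40}$, the Hessian of $\phi$ with respect to $w$ is at least $\gamma-C\sigma m^{2n}\ge\gamma/2$. So each stationary point $z^*$ of $\phi(x^*,\cdot)$ has quadratic growth with a constant $c\gamma m^{-4n}\ge\delta^{1/20}$.

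With $w_{n+1}=0$, stationarity means
\[
w_j=v_j/\gamma+\chi'(u_j)\,w_{j+1},\qquad d<j\le n .
\]
Let $u_n$ run through a progression with $\ell$ points. For $j=n,\dots,d+1$, this equation prescribes $w_j$ from quantities already chosen, and $|w_j|\le C\sigma m^n/\gamma\le1/4$. It remains to solve $\chi(u_{j-1})=u_j-w_j$. The right-hand side lies in $[-1/2,1/2]$ and $\chi$ has period $1/(4m)$, so there is a progression of $m$ solutions. Finally, let each of $u_1,\dots,u_{d-1}$ run through a progression with $\ell$ points.
\end{proof}

\begin{lemma}\label{lem:fail}
If an algorithm always makes fewer than $\ell^dm^{n-d}$ queries, then the probability that $\mathcal E$ occurs and the task is solved is at most $C\delta^{1/4}$.
\end{lemma}
\begin{proof}
Take $\mathcal F$ and $u^*=(x^*,z^*)$ from Lemma~\ref{lem:hide} for the grid of Lemma~\ref{lem:grid}, and suppose that $\mathcal E$ occurs. Let $\bar u=(\bar x,\bar z)$ minimize
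\[
\Theta(u)=\max_i\,(J_i(u)-b_i\cdot x^*)=\max_i\,b_i\cdot(x-x^*)+\phi(u)+\Psi(u)
\]
on $U$. Then $\bar u$ is weakly Pareto optimal, so $\bar u\in P_c$. The first term on the right is at least $|x-x^*|$, while $\phi+\Psi$ has Lipschitz constant at most $1/2$. Therefore $\bar x=x^*$. From $\Theta(\bar u)\le\Theta(u^*)$, Lemma~\ref{lem:grid} and \eqref{eq:Psi} we get $\delta^{1/20}|\bar z-z^*|^2\le\delta^{9/20}|\bar z-z^*|$. Consequently,
\begin{equation}\label{eq:near}
|\bar u-u^*|\le\delta^{2/5},\qquad|\Theta(\bar u)-\phi(u^*)-\Psi(u^*)|\le\delta^{17/20}.
\end{equation}

If the output $Y$ solves (F), then $\inf_{y\in Y}\max_i(y_i-b_i\cdot x^*)$ is within $\delta$ of $\Theta(\bar u)$. Subtracting $\phi(u^*)$ gives an $\mathcal F$-measurable number within $2\delta^{17/20}$ of $\Psi(u^*)$.

For (C) we have $d<n$. Let $\tilde u$ be the lexicographically first point of the output $Q$ that is nearest to $u^*$. If $Q$ solves (C), then $|\tilde u-u^*|\le\delta^{2/5}+\delta$ by \eqref{eq:near}, and some $\hat u\in P_c$ is within $\delta$ of $\tilde u$. This point lies in the interior of $U$. All objectives have the same derivative with respect to $u_n$, so $\partial_n\phi(\hat u)+\partial_n\Psi(\hat u)=0$. By \eqref{eq:Psi}, the $\mathcal F$-measurable number $-\partial_n\phi(\tilde u)$ is within $C\delta^{17/20}$ of $\partial_n\Psi(u^*)$.

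In both cases, Lemma~\ref{lem:hide} bounds the probability of such a prediction by $C\delta^{17/20}/\delta^{3/5}=C\delta^{1/4}$.
\end{proof}

\subsection{Proof of the lower bounds}
Suppose that an algorithm succeeds with probability at least $1/2$ and makes at most $N/4$ queries on average. Stop it before its $N$-th query. By Markov's inequality, it still succeeds with probability at least $1/4$. Wherever its behavior is undefined, we let it stop with an arbitrary output.

For Theorem~\ref{thm:main}(b), let $\sigma=\kappa^{-1/(4n)}\ge\delta$ and draw $v$ uniformly from $[-\sigma,\sigma]^n$, independently of $\Xi$. By Lemma~\ref{lem:sard}, the probability that $\mathcal E$ occurs and the problem is $\kappa$-regular is at least $0.99-C\kappa^{-1/4}\ge0.9$. With $N=\ell^dm^{n-d}$, the stopped algorithm would succeed on $\mathcal E$ with probability at least $0.9/4$. For large $\kappa_0$ this contradicts Lemma~\ref{lem:fail}, which holds for each $v$. Since $N\ge c\log^{n-d}(\kappa)\log^d(1/\delta)$, part (b) follows. The same argument with the given $\sigma$, and without Lemma~\ref{lem:sard}, proves the lower bound in Corollary~\ref{cor:smooth}.

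For Theorem~\ref{thm:main}(c), draw $v$ as in (b), set $h_i(u)=-v\cdot u$ and take a product grid with $N=\ell^n$ points. Again, $\mathcal E$ occurs and the problem is $\kappa$-regular with probability at least $0.9$. A uniform approximation of the gradients predicts $\partial_n\Psi(u^*)$ up to $\delta$. By Lemma~\ref{lem:hide}, this has probability at most $C\delta^{2/5}$, which is the same contradiction. \hfill$\square$

\section{Conclusion and outlook}
We have determined the number of PDE solves for nonconvex multiobjective parameter optimization, simultaneously in the accuracy and in the condition number. Of the $n$ logarithmic factors that a uniformly accurate model requires, only $d\le k-1$ depend on the accuracy once we ask for the Pareto front or the Pareto critical set. The others are reduced to $\log\kappa$. An RB method with the standard residual estimator attains this order, and no black-box algorithm improves on it. For $k>n$, the Pareto critical set is cheaper than the front, because only its boundary has to be resolved.

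Several questions lie outside the scope of these results:
\begin{itemize}
\item We count the calls of a fixed full-order model. The global search in step 2 of Algorithm~\ref{alg} involves only the reduced model, but it is expensive for large $n$, and our constants grow with $n$ and $k$. The practical gain remains to be tested numerically.
\item The lower bound concerns the whole class of affine coercive problems. A particular PDE, for example one with piecewise constant coefficients on a simple partition, may need fewer solves.
\item The upper bound uses only holomorphy and the two-sided estimate of Lemma~\ref{lem:est}. It would be useful to establish these with uniform constants for nonlinear state equations.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:hide}}\label{app}
We first show that no small subspace captures the states on a grid.

\begin{lemma}\label{lem:subspace}
Let $c_1$ be sufficiently small. For every grid $\mathcal G$ and every subspace $E\subset W$ with $\dim E<|\mathcal G|$, there is $u^*\in\mathcal G$ such that both $y(u^*)$ and $\partial_ny(u^*)$ have distance at least $\delta^{1/20}$ from $E$.
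\end{lemma}
\begin{proof}
We measure a polynomial by the sum of the absolute values of its coefficients, which is a submultiplicative norm. Consider the Lagrange polynomial for node $a\in\{0,\dots,s-1\}$ of a progression with $s$ points. Its numerator has norm at most $2^s$, and its denominator has absolute value
\[
(4s)^{1-s}\,a!\,(s-1-a)!\ \ge\ 8^{1-s}\,s!/s^s\ \ge\ (8e)^{-s}.
\]
So its norm is at most $e^{C\ell}$.

Fix $u'\in\mathcal G$, and let $p_j$ be the Lagrange polynomial for the node $u_j'$ in the progression belonging to $u'_{j+1},\dots,u'_n$. Multiply $\prod_{j<n}p_j(u_j)$ by either of the Hermite polynomials
\[
\big(1-2p_n'(u_n')(u_n-u_n')\big)\,p_n(u_n)^2,\qquad(u_n-u_n')\,p_n(u_n)^2 .
\]
At $u'$, the value and the $\partial_n$-derivative of the two products are $(1,0)$ and $(0,1)$, respectively. At any other grid point $u$, let $j$ be the largest index with $u_j\ne u_j'$. Then $p_j(u_j)=0$, so both products vanish there together with their $\partial_n$-derivatives.

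These products have degree at most $(n+1)\ell$ and norm at most $e^{C\ell}$. By \eqref{eq:y}, each equals $\langle\psi,y(\cdot)\rangle$ for some $\psi\in W$ with $\|\psi\|\le(4n)^{(n+1)\ell}e^{C\ell}$. Thus the vectors $y(u),\partial_ny(u)$, $u\in\mathcal G$, have a dual family. Since $|\mathcal G|\le\ell^n$, its members satisfy
\[
|\mathcal G|\,\|\psi\|\le e^{C\ell}<\delta^{-1/20}
\]
if $c_1$ is small. The constants here depend only on $n$.

If the claim were false, we could choose at each grid point one of the two vectors at distance less than $\delta^{1/20}$ from $E$. Pair the projections of the chosen vectors onto $E$ with the corresponding dual vectors. The resulting matrix of order $|\mathcal G|$ differs from the identity by less than $1/|\mathcal G|$ in each entry. It is therefore invertible, which contradicts $\dim E<|\mathcal G|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
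Since $A(u)$ is block triangular, every query can be answered from a single product $\Xi w$ or $\Xi^\top w$, where $w\in W$ is determined by the query. For example,
\[
A(u)^{-1}(w',w'')=\big(w,\ B(u)^{-\top}(w''+\sqrt\delta\,\Xi w)\big),\qquad w=B(u)^{-1}w' .
\]
We reveal both products each time. Let $\mathcal F$ be generated by the random seed and the revealed products. Let $E$ be the span of the vectors $w$ used, and let $\Pi$ be the orthogonal projection onto $E^\perp$.

Then $\Xi-\Pi\Xi\Pi$ is $\mathcal F$-measurable, and conditionally on $\mathcal F$, the matrix $\Pi\Xi\Pi$ is standard normal on $E^\perp$. This follows by induction over the queries. The next vector $w$ is determined by the past. If $\Pi w=0$, nothing new is revealed. Otherwise, complete $\Pi w/\|\Pi w\|$ to an orthonormal basis of $E^\perp$. By rotational invariance, $\Pi\Xi\Pi$ has independent standard normal entries in this basis, and the query reveals exactly the first row and the first column.

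At the end we have $\dim E<|\mathcal G|$. Let $u^*$ be the first grid point with the property in Lemma~\ref{lem:subspace}, and set $a=\Pi y(u^*)$ and $b=\Pi\partial_ny(u^*)$. Conditionally on $\mathcal F$, the numbers $\Psi(u^*)$ and $\partial_n\Psi(u^*)$ are normally distributed with variances
\[
\delta\|a\|^4\qquad\text{and}\qquad\delta\|ab^\top+ba^\top\|_F^2=2\delta\big(\|a\|^2\|b\|^2+\langle a,b\rangle^2\big).
\]
Both are at least $\delta^{6/5}$, which completes the proof.
\end{proof}

\end{document}
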